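# Sharp plant-independent error bounds for policy iteration in linear quadratic stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines what two consecutive iterates of exact policy iteration reveal about the optimal cost of a linear quadratic stochastic control problem with state- and control-dependent noise and weights $Q\ge0$, $R>0$. Let $P_i>0$ and $P_{i+1}$ be the cost matrices, write the distinct eigenvalues of $P_i^{-1}P_{i+1}$ as $\cos^2\theta_k$, and let $\Theta=\sum_k\theta_k$. If $\Theta<\pi/4$, we bound the remaining error without using any coefficient of the plant, with constants that are optimal for every pair of iterates. If $\Theta\ge\pi/4$ and $P_{i+1}>0$, the optimal cost from some state can be an arbitrarily small fraction of the current cost. Consequently, in dimension $n$ and for a positive definite optimal cost matrix, the relative error satisfies $e_{i+1}\le(2n-1)^2e_i^2$, and this constant cannot be lowered. We also find the exact tolerance at which the successive-difference stopping test loses its guarantee.

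**Key Words:** Linear quadratic stochastic optimal control, Policy iteration, Stopping test, Lower bound

## 1 INTRODUCTION

Policy iteration (PI) for Riccati equations goes back to Kleinman [2]. Damm and Hinrichsen [3] and Ni and Fang [4] treated the stochastic algebraic Riccati equation (SARE) of linear quadratic stochastic (LQS) control. Jiang and Jiang [5] computed the deterministic iterates from data. Zhang [1] did so for LQS problems in which the state and the control enter both the drift and the diffusion. Recently, Cao et al. [6] allowed indefinite weights and removed the need for an initial stabilizer.

The theorem of [1] states that $P_i\to P^*$. The algorithm, however, stops as soon as $|P_{i+1}-P_i|<\varepsilon$, and its accuracy is then checked by inserting the true coefficients into the SARE. This raises the question of how far the theorem can be improved to a finite-step guarantee when the plant is unknown.

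The available quantitative results depend on the plant. Kenney et al. [7] bounded the error of deterministic Newton iterates through the inverse of a closed-loop Lyapunov operator. The quadratic convergence results of Damm and Hinrichsen [3] and Pang and Jiang [8] have plant-dependent constants, as do the recent explicit discrete-time estimates in [9]. We know of no sharp error bound that involves only the iterates.

We obtain such bounds (Theorem 1) and construct plants showing that they are optimal for every pair of iterates (Theorem 2). For exact, positive definite iterates, this has the following consequences.

- The best plant-independent constant of quadratic convergence in relative error is $(2n-1)^2$, provided $P^*>0$.
- After the test $P_i-P_{i+1}\le\sin^2\theta\,P_i$ is passed, the worst relative error is exactly $\sin^2\theta/\cos^2((2n-1)\theta)$ if $\theta<\pi/(4n)$, and is $1$ otherwise.
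- For the test of [1], the critical tolerance is $\sqrt n\sin^2(\pi/(4n))\,\lambda_{\min}(P_i)$.

We also show that requiring a fixed number of consecutive passes does not make any dimension-free tolerance safe (Theorem 3).

Several ideas come from other areas. Sums over distinct singular values appear in the model reduction bound of Glover [10] and its stochastic version by Benner et al. [11]. Sums of arcsines appear in Vinnicombe's bounds for the $\nu$-gap [12]. Our worst-case plants are modelled on the balanced canonical form of Ober [13]. The upper bound uses divided-difference matrices in the manner of Löwner [14] and Kraus [15], and a determinant of Frobenius [16].

Section 2 formulates the problem. Section 3 proves the error bounds, and Section 4 constructs the worst-case plants. Section 5 gives an example and Section 6 concludes.

**Notation.** Inequalities between symmetric matrices refer to the semidefinite order. We write $|\cdot|$ for the Euclidean (Frobenius) norm, $\mathbf 1$ for the vector of ones, and $\operatorname{diag}(v)$ for the diagonal matrix with diagonal $v$.

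## 2 PROBLEM FORMULATION

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$, and let $w$ be a scalar Brownian motion. The system and cost are
$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,\qquad J=\mathbb E\int_0^\infty(x^TQx+u^TRu)\,dt .$$
We call $(A,B,C,D,Q,R)$ a *plant*. A gain $K$ is a *stabilizer* if $u=Kx$ gives $\mathbb E|x(t)|^2\to0$ from every initial state. Its *cost matrix* is the unique solution $P$ of
$$P(A+BK)+(A+BK)^TP+(C+DK)^TP(C+DK)+Q+K^TRK=0. \tag{1}$$

**Assumption 1.** $R>0$, $Q\ge0$, $[A,C|Q]$ is exactly detectable, and $K_0$ is a stabilizer.

Exact detectability holds in particular when $Q>0$. PI takes $P_i$ to be the cost matrix of $K_i$ and sets
$$K_{i+1}=-R_i^{-1}(B^TP_i+D^TP_iC),\qquad R_i=R+D^TP_iD .$$
With exact data satisfying its rank condition, the algorithm of [1] produces these same iterates.

**Lemma 1** ([4]; see [1, Lemma 1]). Under Assumption 1, every $K_i$ is a stabilizer, and $P_i$ converges to the optimal cost matrix $P^*\ge0$, which solves the SARE
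$$PA+A^TP+C^TPC+Q=(PB+C^TPD)(R+D^TPD)^{-1}(B^TP+D^TPC).$$

For $\xi=(x,u)$, $\xi'=(x',u')$ and symmetric $X$, define the bilinear forms
$$\begin{aligned}
\Pi(\xi,\xi')&=x^TQx'+u^TRu',\\
\Gamma_X(\xi,\xi')&=x^TX(Ax'+Bu')+x'^TX(Ax+Bu)+(Cx+Du)^TX(Cx'+Du').
\end{aligned}$$
Put $W_i=(K_i-K_{i+1})^TR_i(K_i-K_{i+1})\ge0$. Completing the square and using (1) gives
$$(\Pi+\Gamma_{P_i})(\xi,\xi')=(u-K_{i+1}x)^TR_i(u'-K_{i+1}x')-x^TW_ix', \tag{2}$$
$$(\Pi+\Gamma_{P_{i+1}})(\xi,\xi')=0\quad\text{if } u=K_{i+1}x,\ u'=K_{i+1}x'. \tag{3}$$
Hence $\Delta=P_i-P_{i+1}$ satisfies
$$\Delta F+F^T\Delta+G^T\Delta G+W_i=0,\qquad F=A+BK_{i+1},\quad G=C+DK_{i+1}. \tag{4}$$
In particular, $P_i\ge P_{i+1}\ge P^*$. We also need a standard comparison, which does not require detectability.

**Lemma 2.** If $\Pi+\Gamma_Z$ is positive semidefinite, then $Z\le P$ for the cost matrix $P$ of every stabilizer. This applies to every solution $Z\ge0$ of the SARE.

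**Proof.** Along the closed loop, Itô's formula gives
$$x(0)^TZx(0)\le\mathbb E\int_0^t\Pi(\xi,\xi)\,ds+\mathbb E[x(t)^TZx(t)].$$
Let $t\to\infty$. For a solution of the SARE, the hypothesis follows by completing the square. ∎

**Definition 1.** Let $P_i>0$ and $0\le P_{i+1}\le P_i$. The *angles* of this pair are the distinct numbers $0<\theta_1<\dots<\theta_d\le\pi/2$ for which $\cos^2\theta_k$ is an eigenvalue of $P_i^{-1}P_{i+1}$. The corresponding eigenspace is $V_k$. We put
$$\Theta=\theta_1+\dots+\theta_d,\qquad \theta_0=0,\qquad V_0=\ker(P_i-P_{i+1}).$$

If $P_i=P_{i+1}$, the iteration has become constant and $P_i=P^*$. We therefore assume $d\ge1$.

**Problem (E).** Given only $P_i$ and $P_{i+1}$, how large can $P_i-P^*$ be over all plants and gains satisfying Assumption 1?

A change of state coordinates acts on all cost matrices by the same congruence. We may therefore take $P_i=I$ and $\Delta$ diagonal, with eigenvalue $z_k=\sin^2\theta_k$ on $V_k$.

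## 3 ERROR BOUNDS FROM TWO ITERATES

We will apply Lemma 2 to a suitable function of $\Delta$. The first ingredient is the trigonometric case of the determinant in [16].

**Lemma 3.** Let $\theta_1,\dots,\theta_d\in(0,\pi/2)$ be distinct with sum $\Theta$, and let $T=[\cot(\theta_k+\theta_l)]$.

(i) If $2\Theta\le\beta<\pi$, then $[\cot(\theta_k+\theta_l)-\cot\beta]\ge0$.

(ii) $T>0$ if and only if $\Theta<\pi/4$. In that case $\mathbf 1^TT^{-1}\mathbf 1=\tan2\Theta$.

**Proof.** The matrix $U=[1/\sin(\theta_k+\theta_l)]$ is congruent to the Cauchy matrix $[1/(\tan\theta_k+\tan\theta_l)]$, so $U>0$. We have
$$\det(T-\kappa\mathbf 1\mathbf 1^T)=(\cos2\Theta-\kappa\sin2\Theta)\det U. \tag{5}$$
Indeed, both sides are affine in $\kappa$, and they agree at $\kappa=\pm\mathrm i$ because $\cot s\mp\mathrm i=e^{\mp\mathrm is}/\sin s$.

Applying (5) to all principal minors proves (i), and gives $T>0$ when $\Theta<\pi/4$. The coefficient of $\kappa$ gives $\mathbf 1^TT^{-1}\mathbf 1$. If $\Theta\ge\pi/4$, some subset of the angles has sum in $[\pi/4,\pi/2)$, and the corresponding principal minor of $T$ is nonpositive. ∎

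Now suppose $\Theta<\pi/4$. Fix $j\in\{1,\dots,d\}$, write $\varphi=\theta_j$, and choose
$$2(\Theta-\varphi)<\alpha<\frac\pi2-2\varphi,\qquad \mu=\alpha+\varphi,\qquad \tau=1-\frac{\sin^2\varphi}{\cos^2\mu}\in(0,1).$$
For $\theta\in[0,\pi/2]$, define
$$y=\sin^2\theta-\sin^2\varphi,\qquad \omega=\cos\mu\cos\theta\cos(\mu-\theta),\qquad g=y+\omega,\qquad h=\frac{\tau\omega}{g}.$$
A subscript $k$ denotes the value at $\theta_k$. All the angles lie in $[0,\mu]$, where
$$\omega=\cos^2\mu+\cos\mu\sin\theta\sin(\mu-\theta)\ge\cos^2\mu. \tag{6}$$
It follows that $g>0$ on $[0,\pi/2]$. Also $h(0)=1$, $h(\varphi)=\tau$ and $h(\pi/2)=0$.

Regard $h$ as a function of $z=\sin^2\theta$. For $1\le k,l\le d$, let $\ell_{kl}(z)$ be its secant line at $z_k,z_l$, or its tangent line if $k=l$. Add an index $*$, with $\ell_{*k}=\ell_{k*}\equiv h_k$ and $\ell_{**}\equiv0$. Define
$$E(\theta)=\big[h(\theta)-\ell_{kl}(\sin^2\theta)\big]_{k,l\in\{*,1,\dots,d\}} .$$

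**Lemma 4.** $E(\theta_r)\ge0$ for $r=0,\dots,d$. The submatrix of $E(\pi/2)$ with indices $1,\dots,d$ is also positive semidefinite.

**Proof.** For $1\le k,l\le d$, put
$$s=\theta_k+\theta_l,\qquad \lambda=\sin\mu\cos\mu,\qquad \psi(\gamma)=\sin(\theta_k-\gamma)\sin(\theta_l-\gamma).$$
We will use
$$\psi(\gamma)-\psi(\gamma')=\sin(s-\gamma-\gamma')\sin(\gamma'-\gamma). \tag{7}$$
All formulas for secants below extend to tangents by continuity.

*Step 1: a Schur complement.* Since $\omega=\cos^2\mu\cos^2\theta+\lambda\sin\theta\cos\theta$, the function $\omega+\lambda\psi(\theta)/\sin s$ is affine in $z$. It is therefore the secant of $\omega$ at $z_k,z_l$. Writing it as $N+Ly$, we find
$$L=\lambda(\cot s-\cot\mu),\qquad N=\omega_j+\frac{\lambda\psi(\varphi)}{\sin s}. \tag{8}$$
Evaluation at $y=y_k$ and $y=y_l$ shows that
$$\frac{\ell_{kl}}{\tau}=1-\frac{y_ky_l(1+L)+yN}{g_kg_l}.$$
For $\theta<\pi/2$, we have $E_{**}=h>0$. Its Schur complement has entries
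$$h_k+h_l-\ell_{kl}-\frac{h_kh_l}{h}=\frac{\tau S_{kl}}{g_kg_l},\qquad S_{kl}=y_ky_lL+y\Big(N-\frac{\omega_k\omega_l}{\omega}\Big).$$
For the first assertion, it suffices to show that $S\ge0$.

*Step 2: $\theta=\varphi$.* Here $S_{kl}=\lambda y_ky_l(\cot s-\cot\mu)$. Row and column $j$ vanish, and $2(\Theta-\varphi)<\mu$. Lemma 3(i) gives $S\ge0$.

*Step 3: $\theta=\theta_r$ with $0\le r\le d$, $r\ne j$.* Here $\theta<\alpha$. The formula for $L$ gives
$$\omega-\omega_j=\cos\mu\,\sin(\theta-\varphi)\sin(\alpha-\theta), \tag{9}$$
and likewise at every $\theta_k$. Thus
$$\sigma:=\frac{y}{\omega-\omega_j}=\frac{\sin(\theta+\varphi)}{\cos\mu\sin(\alpha-\theta)}>0 .$$
We claim that
$$S_{kl}=\frac{\sigma\omega_j}{\omega}(\omega-\omega_k)(\omega-\omega_l)+\lambda\psi(\varphi)\psi(\theta)\big(\cot s-\cot(\alpha-\theta)\big). \tag{10}$$
To see this, first expand to obtain
$$y\Big(\omega_j-\frac{\omega_k\omega_l}{\omega}\Big)=\frac{\sigma\omega_j}{\omega}(\omega-\omega_k)(\omega-\omega_l)-\sigma(\omega_k-\omega_j)(\omega_l-\omega_j).$$
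By (8), (9) and $y_ky_l=\psi(\varphi)\psi(-\varphi)$, the difference of the two sides of (10) is then $\lambda\psi(\varphi)$ times
$$\big(\psi(-\varphi)-\psi(\theta)\big)(\cot s-\cot\mu)+\frac{y}{\sin s}-\big(\psi(\alpha)-\psi(\theta)\big)\big(\cot(\alpha-\theta)-\cot\mu\big).$$
With $t=\theta-\varphi$, (7) turns this into
$$\frac{\sin(\theta+\varphi)}{\sin s\,\sin\mu}\Big[\sin(s-t)\sin(\mu-s)+\sin\mu\sin t+\sin s\,\sin(s-\mu-t)\Big].$$
The bracket vanishes by the product-to-sum formula, which proves (10).

The first term of (10) is a positive semidefinite matrix. In the second, $\psi(\varphi)\psi(\theta)=a_ka_l$ with $a_k=\sin(\theta_k-\varphi)\sin(\theta_k-\theta)$, which vanishes for $k\in\{j,r\}$. Twice the sum of the remaining angles is $2(\Theta-\varphi-\theta)<\alpha-\theta$. Lemma 3(i) again gives $S\ge0$.

*Step 4: $\theta=\pi/2$.* Let $f[k,l]$ denote the divided difference of a function $f$ with respect to $z$ at $z_k,z_l$. Then
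$$E_{kl}(\pi/2)=-\ell_{kl}(1)=h_kh_l\cdot\Big(\frac{1-z}{h}\Big)[k,l].$$
Moreover,
$$\frac{\tau(1-z)}{h}=\cos^2\varphi+f\tan\mu,\qquad f=y\tan(\mu-\theta).$$
It thus suffices to show that the matrix $(f[k,l])$ is positive semidefinite. Using $z_k-z_l=\sin s\,\sin(\theta_k-\theta_l)$, we obtain
$$\begin{aligned}
\cos(\mu-\theta_k)\cos(\mu-\theta_l)\,f[k,l]
&=\tfrac12\sin(2\mu-s)-\frac{y_k+y_l}{2\sin s}\\
&=\cos\alpha\,\sin(\mu+\varphi-s)+\psi(\varphi)\cot s\\
&=\psi(\mu)\cot\alpha+\psi(\varphi)(\cot s-\cot\alpha).
\end{aligned}$$
The second line uses $y_k+y_l=\cos2\varphi-\cos s\cos(\theta_k-\theta_l)$, and the third uses (7). The first term in the last line is positive semidefinite. So is the second, by Lemma 3(i), since its row and column $j$ vanish and $2(\Theta-\varphi)<\alpha$. ∎

**Theorem 1.** Let Assumption 1 hold, let $P_i>0$, and suppose that the angles of $(P_i,P_{i+1})$ satisfy $\Theta<\pi/4$. Put
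$$\rho_j=\frac{\sin^2\theta_j}{\cos^2(2\Theta-\theta_j)}<1 .$$
Then the following hold:

(i) $x^T(P_i-P^*)x\le\rho_j\,x^TP_ix$ for all $x\in V_j$, $j=1,\dots,d$;

(ii) $P_i-P^*\le\rho_dP_i$;

(iii) $P_{i+1}-P^*\le\tan^2(2\Theta-\theta_1)\,(P_i-P_{i+1})$.

**Proof.** Take $P_i=I$, and let $Z$ act on $V_r$ as multiplication by $h_r$, for $r=0,\dots,d$. We show that $\Pi+\Gamma_Z\ge0$.

First let $x\in V_0$. The quadratic form of (4) at $x$ gives $\Delta Gx=0$ and $W_ix=0$. Applying (4) to $x$ then gives $\Delta Fx=0$. Thus $I-Z$ annihilates $x$, $Fx$ and $Gx$. By (2), the vector $(x,K_{i+1}x)$ lies in the kernel of $\Pi+\Gamma_Z=(\Pi+\Gamma_I)-\Gamma_{I-Z}$.

It is therefore enough to consider
$$\xi=\xi_*+\sum_{k=1}^d\xi_k,\qquad \xi_*=(0,u_*),\qquad \xi_k=(x_k,K_{i+1}x_k),\quad x_k\in V_k .$$
Write $\xi_k=(x_k,u_k)$ for every index, including $*$, and let $J_r$ be the orthogonal projection onto $V_r$. The matrices with entries
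$$\Pi_{kl}=\Pi(\xi_k,\xi_l),\qquad \mathcal W_{kl}=x_k^TW_ix_l,\qquad \mathcal G^r_{kl}=(Cx_k+Du_k)^TJ_r(Cx_l+Du_l)$$
are positive semidefinite. Row and column $*$ of $\mathcal W$ vanish.

The matrix $Z-\ell_{kl}(\Delta)$ annihilates $x_k$ and $x_l$. Hence its drift terms vanish, and
$$\Gamma_{Z-\ell_{kl}(\Delta)}(\xi_k,\xi_l)=\sum_{r=0}^dE_{kl}(\theta_r)\,\mathcal G^r_{kl}.$$
We also have
$$\Gamma_{\ell_{kl}(\Delta)}(\xi_k,\xi_l)=-\ell_{kl}(0)\Pi_{kl}-\ell_{kl}(1)\mathcal W_{kl}.$$
If neither index is $*$, this follows from $\ell_{kl}(\Delta)=\ell_{kl}(0)P_{i+1}+\ell_{kl}(1)\Delta$, (3) and (4). If exactly one index is $*$, then $\ell_{kl}$ is constant and (2) applies. If both are $*$, both sides vanish.

Adding these identities and using $h(0)=1$, $h(\pi/2)=0$ gives
$$(\Pi+\Gamma_Z)(\xi,\xi)=\sum_{k,l}\Big(E_{kl}(0)\Pi_{kl}+E_{kl}(\pi/2)\mathcal W_{kl}+\sum_{r=0}^dE_{kl}(\theta_r)\mathcal G^r_{kl}\Big).$$
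By Lemma 4, this is a sum of inner products of positive semidefinite matrices, so it is nonnegative. Lemmas 1 and 2 give $Z\le P^*$.

We now read off the three bounds, letting $\alpha\downarrow2(\Theta-\varphi)$ in each, so that $\mu\to2\Theta-\theta_j$. Since $h_j=\tau$, (i) follows. For $j=d$, every $y_r\le0$, so $Z\ge\tau I$, which gives (ii). For $j=1$ and $r\ge1$, we have $y_r\ge0$, and (6) yields
$$1-h_r=1-\tau+\frac{\tau y_r}{y_r+\omega_r}\le\frac{\sin^2\varphi+y_r}{\cos^2\mu}=\frac{z_r}{\cos^2\mu}.$$
Since $h_0=1$, we get $P_i-P^*\le\Delta/\cos^2\mu$. Subtracting $\Delta$ gives (iii). ∎

**Remark 1.** The test "$\Theta<\pi/4$ and $\rho_d\le\varepsilon$" uses only matrices that the algorithm of [1] already computes, and it guarantees $(1-\varepsilon)P_i\le P^*$. In computation one may count the angles with multiplicity, which only makes the test more conservative. The proof also covers several independent Brownian motions, by summing $\mathcal G^r$ over the noise channels.

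## 4 WORST-CASE PLANTS

We now show that neither the constants nor the threshold in Theorem 1 can be improved, for any pair of positive definite iterates.

**Theorem 2.** Let $P_0\ge P_1>0$ be distinct $n\times n$ matrices with angles $\theta_1,\dots,\theta_d$. Let $1\le j\le d$ and $\eta>0$. There are a controllable plant with $n-d+1$ inputs, $C=0$, $D=0$, $Q>0$, $R=I$, and a stabilizer $K_0$, for which the first two iterates are exactly $P_0,P_1$ and the following holds.

(i) If $\Theta<\pi/4$, then $x^T(P_0-P^*)x\ge(\rho_j-\eta)\,x^TP_0x$ for some nonzero $x\in V_j$.

(ii) If $\Theta\ge\pi/4$, then $x^TP^*x\le\eta\,x^TP_0x$ for some nonzero $x$.

**Proof.** Take $P_0=I$ and $P_1=I-\Delta$ diagonal. Suppose first that $n=d$.

*Step 1: plants with the prescribed iterates.* For $b,c\in\mathbb R^d$, define
$$Q=\operatorname{diag}(c_k^2\cot^2\theta_k-b_k^2),\qquad M=bb^T+cc^T+Q,$$
$$F_{kk}=-\frac{M_{kk}}2,\qquad F_{kl}=\frac{z_lM_{kl}-c_kc_l}{z_k-z_l}\quad(k\ne l).$$
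Since $z_kM_{kk}=c_k^2$, an entrywise check gives
$$F+F^T=-M,\qquad \Delta F+F^T\Delta=-cc^T. \tag{11}$$
Let $A=F+bb^T$, $B=b$, $R=1$ and $K_0=-(b+c)^T$. By (11),
$$(A+bK_0)+(A+bK_0)^T=-Q-K_0^TK_0,\qquad P_1F+F^TP_1=-Q-bb^T.$$
Thus, whenever $Q>0$, the gain $K_0$ is a stabilizer with cost matrix $I$. The next gain is $K_1=-b^T$, and its cost matrix is $P_1$.

The controllability determinant $\det[b,Fb,\dots,F^{d-1}b]$ is a polynomial in $(b,c)$. To see that it is nonzero, take $c=\mathbf 1$ and $b=0$. By (11), $F$ is Hurwitz and $(c^T,F)$ has observability Gramian $\Delta>0$. Hence $F$ has a cyclic vector, and a small nonzero multiple of that vector is a choice of $b$ with nonzero determinant. Controllable choices of $(b,c)$ are therefore dense.

*Step 2: a limiting plant.* For numbers $\epsilon_k>0$, consider
$$b_k=\epsilon_k\cos\theta_k,\qquad c_k=\epsilon_k\sin\theta_k .$$
At this point $Q=0$, and the definitions reduce to
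$$F_{kl}=-\frac{\epsilon_k\epsilon_l\sin\theta_l\cos\theta_l}{\sin(\theta_k+\theta_l)},\qquad A=\operatorname{diag}(c)\,T\operatorname{diag}(b), \tag{12}$$
with $T$ as in Lemma 3. The matrix $F$ is a negative definite matrix times a positive diagonal one, so it is Hurwitz. The matrix $A$ is similar to a symmetric matrix congruent to $T$.

Shrinking $b$ makes $Q>0$. Hence this point is a limit of controllable plants from Step 1 with $Q>0$. Their optimal cost matrices lie between $0$ and $I$, so a subsequence converges to some $\bar P\ge0$ with
$$A^T\bar P+\bar PA=\bar Pbb^T\bar P. \tag{13}$$
It suffices to prove the required inequalities strictly for $\bar P$.

*Step 3: $\Theta\ge\pi/4$.* By Lemma 3(ii), $Ax=\nu x$ for some real $x\ne0$ and $\nu\le0$. Equation (13) gives $2\nu x^T\bar Px=(b^T\bar Px)^2$, so $b^T\bar Px=0$. Applying (13) to $x$ now gives $F^T\bar Px=-\nu\bar Px$. Since $F$ is Hurwitz, $\bar Px=0$. This proves (ii).

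*Step 4: $\Theta<\pi/4$.* Now all eigenvalues of $A$ are positive, so
$$AX+XA^T=cc^T \tag{14}$$
has a solution $X\ge0$. Since $A+A^T=bb^T-cc^T$, the matrix $Y=I+X$ satisfies $AY+YA^T=bb^T$. The gain $-b^TY^{-1}$ has the Hurwitz closed loop $-YA^TY^{-1}$ and cost matrix $Y^{-1}$. Lemma 2 gives $\bar P\le(I+X)^{-1}$.

Multiply (14) by $\operatorname{diag}(c)^{-1}T^{-1}\operatorname{diag}(c)^{-1}$ and take traces. By (12) and Lemma 3(ii),
$$2\sum_{k=1}^dX_{kk}\cot\theta_k=\tan2\Theta, \tag{15}$$
whatever the $\epsilon_k$ are. In particular, $X$ is bounded.

Let $\epsilon_j\to0$ with the other $\epsilon_k$ fixed, and let $\bar X$ be a limit point of $X$. Row and column $j$ of $A$ tend to zero, and the remaining block is invertible. Thus (14) gives $\bar X_{kj}=0$ for $k\ne j$. The remaining block of $\bar X$ solves (14) for the other $d-1$ angles, so it satisfies (15) with $\Theta-\theta_j$ in place of $\Theta$. Subtracting,
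$$\bar X_{jj}=\frac{\tan\theta_j}{2}\big(\tan2\Theta-\tan(2\Theta-2\theta_j)\big)=\frac{\sin^2\theta_j}{\cos^2(2\Theta-\theta_j)-\sin^2\theta_j}.$$
Hence $((I+X)^{-1})_{jj}\to1-\rho_j$, which proves (i).

*Step 5: $n>d$.* Apply the construction to one coordinate for each angle, and give every other coordinate its own scalar plant and input. For a positive angle, use Step 1 in dimension one. For the angle zero, use $A=0$, $B=Q=R=1$, $K_0=-1$. The direct sum has the required properties. ∎

**Remark 2.** A controllable deterministic plant can be steered through any finite set of points $(x,u)$ within any time interval. Short sampling intervals at suitable such points give data satisfying the rank condition of [1]. These examples, and those of Theorem 3 below, are therefore valid inputs for that algorithm.

We next derive the optimal rate of convergence.

**Corollary 1.** Let Assumption 1 hold with $P^*>0$, and let $e_i$ be the least number with $P_i\le(1+e_i)P^*$. Then
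$$e_{i+1}\le(2n-1)^2e_i^2\qquad\text{for all } i\ge0 .$$
For each $n$, no smaller constant is valid, even for deterministic single-input plants with $Q>0$.

**Proof.** If $(2n-1)^2e_i\ge1$, the bound follows from $e_{i+1}\le e_i$. Otherwise put $\theta=\arctan\sqrt{e_i}$. Since $P_{i+1}\ge P_i/(1+e_i)$, every angle is at most $\theta$. Also $n\theta<n\arctan\frac1{2n-1}\le\frac\pi4$. Rearranging Theorem 1(iii) gives
$$P_{i+1}-P^*\le\sin^2((2n-1)\theta)\,(P_i-P^*)\le(2n-1)^2e_i^2\,P^* .$$

For sharpness, take $P_0=I$ and $n$ distinct angles in $[\theta-\theta^2,\theta]$. Apply Theorem 2(i) with $\eta=\theta^5$, and let $\theta\to0$. Then
$$e_1\ge\rho_j-\sin^2\theta_j-\eta=(2n-1)^2\theta^4(1+o(1)),$$
while Theorem 1(ii) gives $e_0\le\theta^2(1+o(1))$. ∎

For stopping tests, we measure the error against the known matrix $P_i>0$:
$$\mathrm{err}_i=\max_{x\ne0}\frac{x^T(P_i-P^*)x}{x^TP_ix}\in[0,1].$$

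**Corollary 2.** Consider all plants of dimension $n$ and initial gains satisfying Assumption 1, and all steps with $P_i>0$.

(i) Let $0<\theta<\pi/2$. The supremum of $\mathrm{err}_i$ subject to $P_i-P_{i+1}\le\sin^2\theta\,P_i$ is
$$\frac{\sin^2\theta}{\cos^2((2n-1)\theta)}\quad\text{if }\theta<\frac{\pi}{4n},\qquad\text{and } 1 \text{ otherwise.}$$

(ii) Let $\varepsilon_n=\sqrt n\sin^2(\pi/(4n))$. If $|P_{i+1}-P_i|<\varepsilon_n\lambda_{\min}(P_i)$, then $\Theta<\pi/4$, so Theorem 1 applies. If $\varepsilon_n$ is replaced by any larger number, the supremum of $\mathrm{err}_i$ subject to this test is $1$, even with $P_i=I$.

**Proof.** (i) Let $\theta<\pi/(4n)$. The test gives $\theta_d\le\theta$ and $2\Theta-\theta_d\le(2n-1)\theta$, so Theorem 1(ii) gives the upper bound. Theorem 2(i), with $n$ distinct angles increasing to $\theta$, gives the lower bound. The expression tends to $1$ as $\theta\uparrow\pi/(4n)$, and the supremum is nondecreasing in $\theta$.

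(ii) Write the $n$ eigenvalues of $P_i^{-1/2}\Delta P_i^{-1/2}$, with multiplicity, as $\sin^2\vartheta_k$. The test gives $\sum_k\sin^4\vartheta_k<\varepsilon_n^2$. Since $\varepsilon_n\le1/2$, every $\vartheta_k$ lies in $[0,\pi/4)$, where $\sin^4$ is convex and increasing. Jensen's inequality gives $\Theta\le\sum_k\vartheta_k<\pi/4$. For the converse, apply Theorem 2(ii) to $n$ distinct angles slightly above $\pi/(4n)$. ∎

One might instead require the test to be passed several times in a row. To examine this, we follow the iteration when a slow state is added. Put $H(\chi)=(\chi+1/\chi)/2$, and let $H^i$ be its $i$-fold iterate.

**Lemma 5.** Consider a single-input plant with $B=b$, $C=0$, $D=0$, $Q=0$, $R=1$, invertible $A$, and a stabilizer $K_0$. Let $\chi_i=|\det(A+bK_i)/\det A|$.

(i) Every $K_i$ is a stabilizer, and $\chi_{i+1}=H(\chi_i)$.

(ii) Let $r>0$ and $\sigma=\pm1$, and append the state $\dot x_{n+1}=\sigma\epsilon^2x_{n+1}+\epsilon u$. For small $\epsilon>0$, the enlarged plant has a stabilizer with determinant ratio $r\chi_0$. These stabilizers can be chosen so that, for each fixed $i$, as $\epsilon\to0$,
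$$P_i^\epsilon\to\begin{bmatrix}P_i&0\\0&\dfrac{(r_i+\sigma)^2}{2r_i}\end{bmatrix},\qquad r_i=\frac{H^i(r\chi_0)}{H^i(\chi_0)} .$$

**Proof.** (i) Write $F_i=A+bK_i$ and suppose it is Hurwitz. By (2), $F_{i+1}^TP_i+P_iF_{i+1}\le-W_i$. An eigenvector $x$ of $F_{i+1}$ with eigenvalue in the closed right half-plane would thus satisfy $K_ix=K_{i+1}x$. It would be an eigenvector of $F_i$ with the same eigenvalue, which is impossible.

Next take $x=F_i^{-1}b$. Equation (1) gives $(K_ix)^2=2K_{i+1}x$. Since $\det A/\det F_i=1-K_ix$, we get
$$\frac{\det F_{i+1}}{\det F_i}=1+(K_{i+1}-K_i)x=\frac{1+\chi_i^{-2}}2 .$$

(ii) Use the gain $(K_0,\epsilon\kappa)$, where $\sigma+\kappa\det A/\det F_0=-r$. Its closed loop has determinant $-r\epsilon^2\det F_0$ and converges to the block diagonal matrix with blocks $F_0$ and $0$. Hence it is Hurwitz for small $\epsilon$, and its determinant ratio is $r\chi_0$.

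Suppose inductively that $K_i^\epsilon=(K_i+o(1),O(\epsilon))$. Its closed loop has one simple eigenvalue $-\epsilon^2r^\epsilon$ tending to zero, with eigenvector $x=(o(1),1)$. The other eigenvalues tend to those of $F_i$. Part (i), applied to both plants, gives $r^\epsilon\to r_i$. The last row of the eigenvalue equation gives $K_i^\epsilon x=-\epsilon(r^\epsilon+\sigma)$, so (1) yields
$$x^TP_i^\epsilon x=\frac{(r^\epsilon+\sigma)^2}{2r^\epsilon}.$$
Since $F_i$ is Hurwitz, the upper-left and off-diagonal blocks of (1) give
$$(P_i^\epsilon)_{11}=P_i+o(1)(1+|P_i^\epsilon|),\qquad (P_i^\epsilon)_{12}=O(\epsilon)(1+|P_i^\epsilon|).$$
These three relations show that $P_i^\epsilon$ is bounded and has the stated limit. They also give $K_{i+1}^\epsilon=-(b^T,\epsilon)P_i^\epsilon=(K_{i+1}+o(1),O(\epsilon))$, which completes the induction. ∎

**Theorem 3.** Let $N\ge1$ be an integer, $\delta\in(0,1)$, $\eta>0$, and
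$$n\ge1+\frac{N+\log_2(1/\delta)}{\sqrt\delta}.$$
There are a controllable deterministic single-input plant of dimension $n$ with $Q>0$, $R=1$, and a stabilizer $K_0$, such that
$$P_N\ge(1-\delta)P_0,\qquad x^TP^*x\le\eta\,x^TP_0x\quad\text{for some }x\ne0 .$$
In particular, $P_i-P_{i+1}\le\delta P_i$ for all $i<N$.

**Proof.** Start with $Q=0$ and put $r=1+2\sqrt\delta$. For every $t>0$,
$$\frac{(t+1)^2}{2t}\ge2>(1-\delta)\frac{(r+1)^2}{2r}. \tag{16}$$
The scalar plant $A=b=1$ with $K_0=-(1+r)$ has $\chi_0=r$ and $P_i=(\chi_i+1)^2/(2\chi_i)$. By (16), $P_N>(1-\delta)P_0$.

Apply Lemma 5(ii) $n-2$ times with this $r$ and $\sigma=1$, taking each $\epsilon$ sufficiently small. By (16), the strict inequality is preserved. The resulting plant has $\chi_0=r^{n-1}\ge2^N/\delta$, because $r\ge2^{\sqrt\delta}$.

Append a last state with $\sigma=-1$ and a ratio $r'\ge1$. For $\chi\ge1$, we have $2^{-N}\chi\le H^N(\chi)\le2^{-N}\chi+1$. Hence $r'_N\ge r'/(1+\delta)$. For large $r'$, this gives
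$$\frac{(r'_N-1)^2}{2r'_N}>(1-\delta)\frac{(r'-1)^2}{2r'}>0 .$$
Thus $P_N>(1-\delta)P_0>0$ for a sufficiently small last $\epsilon$. The plant is controllable, since $A$ is diagonal with distinct entries and $b$ has no zero entry.

Finally, replace $Q=0$ by $qI$. The first $N+1$ cost matrices are continuous at $q=0$, so the inequality persists for small $q>0$. For the last coordinate vector $x$, we have $Ax=-\epsilon^2x$, and the SARE gives $x^TP^*x\le q/(2\epsilon^2)$. Taking $q$ small completes the proof. ∎

**Remark 3.** These negative results concern tests based on the cost matrices alone, and their examples use a small $Q$. Tests that use more information are not excluded. For instance, if $W_i\le\gamma Q$ with $\gamma\ge0$, then (2) and Lemma 2 give the residual bound $P^*\ge P_i/(1+\gamma)$.

## 5 NUMERICAL EXAMPLE

Take $\tan\theta_1=1/3$ and $\tan\theta_2=1/2$, so that $\Theta=\pi/4$. With $b=(3,2)^T$ and $c=(1,1)^T$, formula (12) gives
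$$A=\begin{bmatrix}4&2\\3&3/2\end{bmatrix},\qquad B=\begin{bmatrix}3\\2\end{bmatrix},\qquad K_0=\begin{bmatrix}-4&-3\end{bmatrix}.$$
The matrix $A+BK_0$ has trace $-25/2$ and determinant $1$, so it is Hurwitz. Let $R=1$ and $Q=qI$. As $q\downarrow0$, (1) gives
$$P_0\to I,\qquad P_1\to\operatorname{diag}(0.9,\,0.8).$$
From $x=(1,-2)^T$, the first two costs tend to $5$ and $4.1$. Since $Ax=0$, the argument in Step 3 of Theorem 2 shows that the optimal cost tends to $0$.

For the test $P_i-P_{i+1}\le10^{-3}P_i$, Corollary 2(i) gives the following worst-case errors.

| $n$ | 2 | 10 | 20 | 24 | $\ge25$ |
|---|---|---|---|---|---|
| $\sup\mathrm{err}_i$ | 0.00101 | 0.00147 | 0.00913 | 0.141 | 1 |

## 6 CONCLUSION

For exact, positive definite iterates, the convergence theorem of [1] can be strengthened to an error bound based on two consecutive cost matrices precisely when their angles sum to less than $\pi/4$. The constants are optimal for every such pair, and the best plant-independent constant of quadratic convergence is $(2n-1)^2$. The worst cases are already approached by deterministic plants, so state- and control-dependent noise does not enlarge these constants. We have not determined whether the dependence on $N$ in Theorem 3 is optimal, and we have not treated inexact data.
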